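# Recoverable Robust Single Machine Scheduling Beyond Disjoint Swaps: Lower Bounds for Linear Formulations

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the repair of a single machine schedule under the total flow time objective, once the processing times of its $n$ jobs are known. Bold and Goerigk showed that repair by disjoint pairwise swaps is described by a linear program of size $O(n^2)$, and proposed overlapping swaps and larger interchanges as the next cases to study. We show that neither extension has a description of polynomial size. Our bounds are unconditional. They concern exact linear programs whose constraints do not depend on the processing times.

Let a cyclic interchange of $\ell$ jobs have price $c(\ell)$, where prices are positive integers or infinite and do not decrease with $\ell$, and let the total price be limited by a budget. We prove a dichotomy: either only disjoint swaps are possible, or, for infinitely many $n$ and suitable budgets, every such linear program has size $2^{\Omega(\sqrt n)}$. For overlapping swaps with a suitable budget the bound is $2^{\Omega(n/\log n)}$, while size $2^{O(n)}$ always suffices. For the standard rule that at most $k$ jobs change position, the bound is $2^{\Omega(\sqrt{\min\{k,n-k\}})}$.

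## 1 Introduction

We study the problem $1||\sum C_i$ of sequencing $n$ jobs on one machine so as to minimise the sum of their completion times. In its recoverable robust version (Liebchen et al., 2009), a schedule is fixed before the processing times are known and may be repaired to a limited extent afterwards. Finding the best repair is called the incremental problem. A linear program for it is valuable, because dualising twice then gives a model of the full robust problem in which only the first-stage variables are integer.

Bold and Goerigk (2020) obtain such a linear program, of size $O(n^2)$, when the repair consists of at most $\Delta$ disjoint swaps. They suggest investigating swaps that may overlap, and interchanges of three or more jobs. Bold and Goerigk (2021) instead limit the number of jobs that change position, which is the usual rule in recoverable robustness, and give a 2-approximation under interval uncertainty. For that rule and general assignment costs, Şeref et al. (2009) solve the incremental problem in randomised polynomial time when the costs are polynomially bounded. Fischer et al. (2020) show that it is at least as hard as exact matching in bipartite graphs.

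The size of linear programs is measured by extension complexity (Yannakakis, 1991). Exponential lower bounds are known for matchings (Rothvoss, 2017), for stable sets in graphs of bounded degree (Göös et al., 2018), and for exact bipartite matchings (Jia et al., 2023). In contrast, Goemans (2015) describes the convex hull of all permutation vectors with $O(n\log n)$ inequalities.

These lower bounds do not settle the scheduling question. The flow time objective has only $n$ parameters, so it sees an $n$-dimensional projection of the assignment variables, and a projection can be exponentially simpler. Disjoint swaps are an example: they form matchings in a complete graph, yet their projection has a small description. We are not aware of earlier superpolynomial bounds for the projections studied here.

Two of our constructions adapt ideas from NP-hardness proofs. Amir et al. (2009) relate the sorting of strings by swaps to cycle decompositions of Eulerian digraphs, and Holyer (1981) encodes logical constraints by gluing gadgets along triangles. Sarvanov (1980) proves hardness of the travelling salesman problem with product costs, a setting in which the subtour patching of Gilmore and Gomory (1964) applies. The construction for a limited number of moved jobs needs a different idea, and is the main technical step.

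The paper proceeds as follows. Section 2 defines the recourse actions and formulations that we consider. Section 3 gives a general way of finding faces of the associated polytopes, and Section 4 uses it in three lower bound constructions. Section 5 combines these to show that, among all non-decreasing integer interchange prices, only those that restrict the repair to disjoint swaps admit linear formulations of polynomial size for all budgets. Section 6 concludes.

## 2 Problem definition

Number the jobs so that job $i$ has position $i$ in the first-stage schedule. A repair is a permutation $\pi\in S_n$ that moves job $i$ to position $\pi(i)$. We identify $\pi$ with the vector $(\pi(1),\dots,\pi(n))$, and write $|\pi|$ for the number of jobs with $\pi(i)\ne i$. A cycle of $\pi$ of length $\ell\ge2$ is an *interchange* of $\ell$ jobs. A *$k$-cycle* is a permutation with exactly one interchange, of length $k$.

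A *price function* is a map $c:\{2,3,\dots\}\to\{1,2,\dots\}\cup\{\infty\}$. We set $c(1)=0$, and let $c(\pi)$ be the sum of $c(|C|)$ over the cycles $C$ of $\pi$. For an integer budget $\Delta\ge0$ and processing times $p\in\mathbb R^n_+$, the incremental problem and its polytope are

$$\mathrm{Inc}(p)=\min_{\pi:\,c(\pi)\le\Delta}\ \sum_{i=1}^n p_i\,(n+1-\pi(i)),\qquad P(c,n,\Delta)=\operatorname{conv}\{\pi\in S_n:c(\pi)\le\Delta\}.$$

Disjoint swaps correspond to $c(2)=1$ and $c(\ell)=\infty$ for $\ell\ge3$. The choice $c(\ell)=\ell-1$ permits $\Delta$ successive swaps that may overlap, and $c(\ell)=\ell$ permits any rearrangement of $\Delta$ jobs.

A *linear formulation* consists of a polyhedron $Z$, in any dimension, and affine functions $L_1,\dots,L_n$ such that

$$\mathrm{Inc}(p)=\min_{z\in Z}\sum_{i=1}^n p_iL_i(z)\qquad\text{for all }p\in\mathbb R^n_+.$$

Here $Z$ and the $L_i$ may depend on $c$, $n$ and $\Delta$, but not on $p$. The *size* is the number of inequalities describing $Z$, with equations not counted. The incremental programs behind the matching-based and assignment-based models of Bold and Goerigk (2020) both have this form.

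The *extension complexity* $\mathrm{xc}(P)$ of a polytope $P$ is the least number of inequalities describing a polyhedron that has $P$ as an affine image. The following standard observation is proved in Appendix A.

**Theorem 1.** *The least size of a linear formulation equals $\mathrm{xc}(P(c,n,\Delta))$.*

We write $Q\preceq P$ if $Q$ is an affine image of a face of $P$. This relation is transitive, and it implies $\mathrm{xc}(Q)\le\mathrm{xc}(P)$.

We use two known lower bounds. Consider the bipartite multigraph with $m$ vertices on each side, in which each pair of opposite vertices is joined by one red and one blue edge. Let $\mathrm{EM}(m,\rho)$ be the convex hull of the incidence vectors of its perfect matchings with exactly $\rho$ red edges. Let $\mathrm{STAB}(G)$ be the stable set polytope of a simple graph $G$.

**Theorem 2.**

*(a) (Jia et al., 2023, Theorem 1.1.) For every $m$ there is a $\rho$ such that $\mathrm{xc}(\mathrm{EM}(m,\rho))=2^{\Omega(m)}$.*

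*(b) (Göös et al., 2018, Theorem 1 and the remark after it.) There are $m$-vertex graphs $G_m$ of bounded degree with $\mathrm{xc}(\mathrm{STAB}(G_m))=2^{\Omega(m/\log m)}$.*

## 3 A general construction of faces

In this section we use ties between processing times to select faces. The digraph representation is the one used for strings by Amir et al. (2009).

Let $D$ be a directed multigraph with $n$ arcs, possibly including loops. Suppose that $D$ is *balanced*, meaning that in-degree equals out-degree at each vertex. Number the vertices $1,2,\dots$, and then number the arcs $1,\dots,n$ in any order of non-decreasing tail. A *routing* is a permutation $\pi\in S_n$ such that, for every arc $i$, the arc $\pi(i)$ starts where $i$ ends. The cycles of a routing partition the arcs into closed trails.

**Theorem 3.** *For every $R\subseteq S_n$, the convex hull of the routings in $R$ is a face of $\operatorname{conv}R$.*

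*Proof.* Let $p_i$ be the number of the head of arc $i$. By the rearrangement inequality, $\pi$ maximises $\sum_ip_i\pi(i)$ over $S_n$ exactly when $p_i<p_j$ implies $\pi(i)<\pi(j)$. Since $D$ is balanced, this means that the arcs entering each vertex are mapped onto the arcs leaving it. Hence the routings are the permutations that satisfy one valid inequality with equality. ∎

This allows us to add jobs and to lengthen interchanges.

**Corollary 4.** *Let $c$ be any price function.*

*(a) If $m\le n$, then $P(c,m,\Delta)\preceq P(c,n,\Delta)$.*

*(b) If $n=\ell_1+\dots+\ell_m$ with positive integers $\ell_i$, then*

$$\operatorname{conv}\Big\{\sigma\in S_m:\ \sum_{C}c\Big(\sum_{i\in C}\ell_i\Big)\le\Delta\Big\}\preceq P(c,n,\Delta),$$

*where $C$ ranges over the cycles of $\sigma$, including fixed points.*

*Proof.* For (a), take one vertex with $m$ loops and $n-m$ further vertices with one loop each.

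For (b), take directed cycles of lengths $\ell_1,\dots,\ell_m$ that share only vertex 1, and let arc $i$ be the arc by which cycle $i$ leaves that vertex. A routing $\pi$ is determined by the values $\sigma(i)=\pi(\text{last arc of cycle }i)$, and every $\sigma\in S_m$ occurs. Each cycle $C$ of $\sigma$ corresponds to a cycle of $\pi$ of length $\sum_{i\in C}\ell_i$. The map $\pi\mapsto\sigma$ is a coordinate projection. ∎

## 4 Lower bounds for the incremental problem

We now give three constructions. They treat budgets that limit the number of moved jobs, budgets that force short interchanges, and budgets that force a single interchange.

### 4.1 Matching-based construction

Suppose first that at most $k$ jobs may move. With arbitrary assignment costs one could forbid unwanted moves directly, but here we have only one parameter per job. We therefore attach a multiplier $\lambda$ to the budget, and make certain jobs exactly indifferent between staying and paying $\lambda$ to jump. The positions are arranged in rows so that forward and backward jumps form two families of crossing paths. These paths simulate a complete bipartite graph, and the budget counts its red edges.

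**Theorem 5.** *Let $m\ge1$, $0\le\rho\le m$ and $\min\{k,n-k\}\ge140m^2$. Suppose that $R\subseteq S_n$ contains every $k$-cycle, and that $|\pi|\le k$ for all $\pi\in R$. Then $\mathrm{EM}(m,\rho)\preceq\operatorname{conv}R$. Consequently,*

$$\mathrm{xc}(\operatorname{conv}R)=2^{\Omega(\sqrt{\min\{k,n-k\}})}.$$

*Proof.* **The network.** Put $w=12m+8$ and $T=3m+3$. A *cell* is a pair of integers $(t,u)$ with $0\le t\le T$ and $-w/2\le u<w/2$. We identify it with the number $tw+u+w/2+1$. The cells are then $1,\dots,g$, where $g=(T+1)w\le140m^2$. A cell denotes both a position and the job that starts there. We write $t(j)$ for the first coordinate, or *row*, of cell $j$.

For $0\le a,b<m$ and $0\le d<2m$, put $T_b=2m+4+b$ and define the following disjoint sets of cells.

- *Fork* $a$ consists of the *source* $(0,6a)$ and the cells $(1,6a)$, $(2,6a)$, $(1,6a+1)$, $(2,6a+2)$.
- *Track* $d$ consists of the cells $(t,3d)$ with $3\le t<T$.
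- *Line* $b$ consists of the cells $(T_b-d,3d+1)$ for $d=0,\dots,2m-1$.
- *Sink* $b$ is the cell $(T_b-2m,6m+1)$.

Cells of forks and tracks are called *forward*, and cells of lines *backward*. Cells not listed above are *idle*. A forward cell $(t,u)$ has the two *targets* $(t+1,u)$ and $(t+1,u+1)$. A backward cell $(t,u)$ has the targets $(t-1,u+3)$ and $(t-1,u+4)$.

The network connects each forward or backward cell to those of its targets that are not idle. Tracks have $u\equiv0\pmod3$. Lines and sinks have $u\equiv1\pmod3$ and lie in rows $t\ge4$. Hence the connections are exactly the following.

1. Source $a$ leads to track $2a$ through $(1,6a)$ and $(2,6a)$, and to track $2a+1$ through $(1,6a+1)$ and $(2,6a+2)$.
2. Each cell of a track or line leads to the next one, and the last cell of line $b$ leads to sink $b$.
3. For all $d$ and $b$, track $d$ leads to line $b$ by the step $(T_b-d-1,3d)\to(T_b-d,3d+1)$.

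The network is acyclic. A path from source $a$ to sink $b$ is determined by its track $d\in\{2a,2a+1\}$, and it has $(T_b-d)+(2m-d)+1$ cells. We associate it with the blue edge $ab$ if $d=2a$, and with the red edge $ab$ if $d=2a+1$.

Two such paths are disjoint exactly when their sources differ and their sinks differ. Systems of $m$ disjoint source–sink paths therefore correspond to perfect matchings. Summing the path lengths, a matching with $\rho'$ red edges uses

$$\kappa-2\rho'\ \text{ cells},\qquad\text{where }\kappa=3m+\sum_bT_b\le9m^2.\tag{1}$$

**A face of routings.** Put $s=k-m-\kappa+2\rho\ge0$, and define a balanced digraph $D$ as follows. The arcs leaving vertex 1 are the cells $1,\dots,g$. The $m$ sinks end at vertex 2, and all other cells are loops. There are $m$ *return paths* from vertex 2 to vertex 1, one with $s+1$ arcs and the others with a single arc. Denote their last arcs by $e_0,\dots,e_{m-1}$. So far there are $g+m+s\le g+k\le n$ arcs. We reach $n$ arcs by adding vertices that carry one loop each.

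By Theorem 3 we may restrict attention to routings of $D$. Let $I$ be the set of arcs entering vertex 1, that is, the non-sink cells together with $e_0,\dots,e_{m-1}$. Every routing maps $I$ bijectively onto the cells. It also moves exactly $m+s$ jobs outside $I$, namely the sinks and the remaining arcs of the long return path.

**A supporting inequality.** Assign a cell $\theta_i$ to each $i\in I$. If $i$ is forward or backward, $\theta_i$ is its first target, so that its targets are $\theta_i$ and $\theta_i+1$. If $i$ is idle, $\theta_i=i$. If $i=e_a$, then $\theta_i$ is source $a$. For cells $\theta$ and $j$, define

$$\varphi(\theta,j)=(j-\theta)(j-\theta-1)+(4w-6)\big(t(j)-t(\theta)\big),\qquad\lambda=w^2-3w+6.$$

We need three facts.

(i) If $\theta=(t,u)$ with $0\le u\le6m+1$, then $\varphi(\theta,j)\ge0$, with equality exactly for $j\in\{\theta,\theta+1\}$.

(ii) For all cells $\theta$ and $j$, we have $\varphi(\theta,j)>-\lambda$.

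(iii) If $i$ is forward or backward, then $\varphi(\theta_i,i)=\lambda$.

If $t(j)\ge t(\theta)$, both terms of $\varphi$ are non-negative. This gives (i) and (ii) in that case, since in (i) the cells $\theta$ and $\theta+1$ share a row. Now let $t(j)=t(\theta)-h$ with $h\ge1$, so that

$$\varphi(\theta,j)>(\theta-j)^2-4wh.$$

If $\theta$ is as in (i), or if $h\ge2$, then $\theta-j\ge hw/2$, and the right-hand side is positive because $w\ge20$. In the remaining case $h=1$, and $\varphi(\theta,j)>-4w>-\lambda$. This proves (i) and (ii). For (iii), forward and backward cells give, respectively,

$$w(w+1)-(4w-6)=\lambda\qquad\text{and}\qquad(w-3)(w-4)+(4w-6)=\lambda.$$

Charge job $i\in I$ the amount $\varphi(\theta_i,\pi(i))$, plus $\lambda$ if it moves. Fact (i) applies to $\theta_i$ whenever $i$ is not idle. The three facts give the following.

- An idle job is charged at least 0, with equality exactly when it stays.
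- A forward or backward job is charged at least $\lambda$, with equality exactly when it stays or moves to a target.
- The job $e_a$ is charged at least $\lambda$, with equality exactly when it moves to $(0,6a)$ or $(0,6a+1)$.

Call a routing *tight* if equality holds for every job in $I$. Put $\Phi(\pi)=\sum_{i\in I}\varphi(\theta_i,\pi(i))$. Summing the charges gives a constant $\Lambda$ such that every routing satisfies

$$\Phi(\pi)+\lambda|\pi|\ge\Lambda,\tag{2}$$

with equality exactly for tight routings.

The function $\varphi(\theta,j)$ is the sum of $-2\theta j$, a function of $\theta$ and a function of $j$. As $\pi$ maps $I$ bijectively onto the cells, $\Phi(\pi)$ equals a constant minus $2\sum_{i\in I}\theta_i\pi(i)$. Thus $\Phi$ is affine on routings. By (2), the inequality $\Phi(\pi)\ge\Lambda-\lambda k$ holds for all routings in $R$. It defines a face $F$, which is the convex hull of the tight routings in $R$ with $|\pi|=k$.

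**The image of the face.** In a tight routing the idle jobs keep their cells. Hence $e_a$ moves to source $a$, because $(0,6a+1)$ is idle. Likewise, every forward or backward job that moves follows a connection of the network. A job that enters a cell forces the job of that cell to move. Starting from the sources, we therefore obtain $m$ paths that end at sinks. They are disjoint because $\pi$ is injective.

No other cell moves. Indeed, following $\pi$ from a moved cell leads to a sink, and every sink already ends one of the $m$ paths. By injectivity, the cell lies on that path. If the corresponding matching has $\rho'$ red edges, (1) now gives

$$|\pi|=\kappa-2\rho'+m+s=k+2(\rho-\rho').$$

So every vertex of $F$ yields a perfect matching with exactly $\rho$ red edges.

Conversely, take such a matching. Move $e_a$ to source $a$, and move the jobs along the $m$ paths. At vertex 2, map the sink reached from source $a$ to the first arc of the return path that ends in $e_{a+1}$, with indices modulo $m$. The resulting routing is tight and is a single $k$-cycle. It therefore lies in $R$, and hence in $F$.

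Finally, for the backward cell $j=(T_b-d,3d+1)$ define

$$y_{b,d}=\frac{j-\pi(j)}{w-3},$$

and put $y_{b,-1}=0$. At a vertex of $F$, the value $y_{b,d}$ is 1 if line $b$ is entered from a track $d'\le d$, and 0 otherwise. Thus $y_{b,d}-y_{b,d-1}$ indicates the edge associated with track $d$ and line $b$. These differences define an affine map of $F$ onto $\mathrm{EM}(m,\rho)$. The lower bound follows from Theorem 2(a) by taking $m$ as large as permitted. ∎

### 4.2 Colouring-based construction

We next consider prices under which some length $\ell\ge3$ is cheaper per job than all of its multiples. The budget can then force a partition of a digraph into cycles of length $\ell$. The way we glue gadgets follows an idea of Holyer (1981).

**Theorem 6.** *Suppose that $\ell\ge3$ and $c(j\ell)>j\,c(\ell)$ for all integers $j\ge2$. For a simple graph $G=(V,E)$, put $h=4|V|+3|E|$. Then $\mathrm{STAB}(G)\preceq P(c,\ell h,c(\ell)h)$.*

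*Proof.* For each $u\in V$, take an undirected cycle $C_u$ with $2\deg(u)+4$ edges. Call its edges alternately *ports* and *links*, and place its vertices alternately on sides $A$ and $B$. For each $uv\in E$, identify a previously unused port of $C_u$ with a previously unused port of $C_v$, respecting the sides. This gives a bipartite graph $H$ with $h$ edges, in which the ports form a perfect matching.

We use the elements of $V$ and a new symbol 0 as colours. Give each vertex $a$ of $H$ the list

$$\mathcal L(a)=\{0\}\cup\{u:a\in C_u\}.$$

Then $|\mathcal L(a)|=\deg_H(a)$, and the two ends of a port have equal lists. The two ends of a link of $C_u$ have only the colours 0 and $u$ in common, since $C_u$ meets any other cycle in at most one port.

Form a digraph $D$ on the vertices of $H$ and the colours as follows.

- Direct every edge of $H$ from $A$ to $B$.
- Add an arc from each $b\in B$ to each colour in $\mathcal L(b)$.
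- For each $a\in A$ and each colour in $\mathcal L(a)$, add a path of $\ell-2$ arcs from that colour to $a$, with new inner vertices.

The properties of the lists show that $D$ is balanced. It has $\ell h$ arcs, and the length of every closed trail is a multiple of $\ell$. By the assumption on $c$, a routing has price at most $c(\ell)h$ exactly when all of its cycles have length $\ell$.

Such a cycle runs along an edge $ab$ of $H$, then to a colour in $\mathcal L(a)\cap\mathcal L(b)$, and back to $a$. The routings within the budget therefore correspond to the edge colourings of $H$ in which each vertex sees every colour of its list exactly once.

At a vertex of $C_u$, only the port and the link of $C_u$ can receive colour $u$, and exactly one of them does. Going round $C_u$ leaves two possibilities: all ports have colour $u$ and all links have colour 0, or all links have colour $u$. Let $S$ be the set of $u\in V$ of the first kind. A shared port has only one colour, so $S$ is stable. Conversely, every stable set $S$ arises in this way, by giving colour 0 to the ports that lie on no $C_u$ with $u\in S$.

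For each $u$, fix a link $ab$ of $C_u$. The routing maps this arc to the arc $(b,0)$ if $u\in S$, and to the arc $(b,u)$ otherwise. The indicator of $u\in S$ is therefore an affine function of one coordinate of $\pi$. Theorem 3 completes the proof. ∎

### 4.3 Tree-based construction

If arbitrarily long interchanges have bounded price, the budget need not restrict the number of moved jobs. It can, however, force them to form a single interchange. Let $\mathrm{CYC}_n$ be the convex hull of the $n$-cycles in $S_n$. The next proof uses patching by adjacent transpositions, as in Gilmore and Gomory (1964), and is a polyhedral counterpart of the result of Sarvanov (1980).

**Theorem 7.** *For every simple graph $G=(V,E)$ there is an $n=O(|V|+|E|)$ such that $\mathrm{STAB}(G)\preceq\mathrm{CYC}_n$.*

*Proof.* For each $u\in V$, form the word

$$W_u=r\,A_1\,d_1\,r\,A_2\,d_2\,r\cdots r\,A_s\,d_s\,r,\qquad s=2\deg(u)+1.$$

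The letter $r$ is common to all words. The letters $A_2,A_4,\dots,A_{s-1}$ are the edges of $G$ at $u$. The other $A_i$ and all $d_i$ are new letters belonging to $W_u$ alone. We call the letters $A_i$ *items*, and for each item $A$ we also form the short word $rA$.

Concatenate all these words to obtain $\omega_1\cdots\omega_n$, where $n=O(|V|+|E|)$. Let $q$ be the number of distinct letters. Choose $\tau\in S_n$ with $q$ cycles, each consisting of the positions of one letter. The substitution $\pi=\sigma\circ\tau$ only permutes coordinates, so we may work with the convex hull of those $\sigma$ for which $\sigma\circ\tau$ is an $n$-cycle.

Consider the affine function

$$f(\sigma)=\sum_jj\,(j-\sigma(j))=\frac12\sum_j(\sigma(j)-j)^2.$$

A cycle $C$ of $\sigma$ contributes to the last expression at least

$$\frac12\sum_{j\in C}|\sigma(j)-j|\ \ge\ \max C-\min C\ \ge\ |C|-1.$$

Its contribution equals $|C|-1$ exactly when it is a fixed point or a transposition $(j,j+1)$. Moreover, $\sigma$ is a product of $\sum_C(|C|-1)$ transpositions, and each transposition changes the number of cycles by one. Hence $f(\sigma)\ge q-1$ whenever $\sigma\circ\tau$ is an $n$-cycle.

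On the face $f=q-1$, the permutation $\sigma$ is a product of $q-1$ disjoint transpositions $(j,j+1)$, say for $j\in J$. For such a product, $\sigma\circ\tau$ is an $n$-cycle exactly when the pairs $\omega_j\omega_{j+1}$, $j\in J$, form a spanning tree on the letters. If they do, each transposition in turn merges two cycles. If they do not, the letters are disconnected, and the positions of one component are invariant under $\sigma\circ\tau$.

On this face, $z_j=\sum_{i\le j}(\sigma(i)-i)$ is the indicator of $j\in J$. The inequalities $z_j\ge0$ and $z_j+z_{j+1}\le1$ are therefore valid. We pass to the smaller face on which

- $z_j=0$ whenever positions $j$ and $j+1$ lie in different words, and
- $z_j+z_{j+1}=1$ whenever positions $j$, $j+1$ and $j+2$ lie in the same word $W_u$.

In each $W_u$, either exactly the even-numbered or exactly the odd-numbered adjacent pairs are now selected. Let $S$ be the set of $u$ with the even choice.

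Each segment $r\,A_i\,d_i\,r$ is either *open*, with $rA_i$ and $d_ir$ selected, or *closed*, with $A_id_i$ selected. The segments with even $i$ are open exactly when $u\in S$. Every letter $d_i$ has degree one, and deleting these letters leaves only pairs of the form $rA$. So the selected pairs form a spanning tree exactly when each item is joined to $r$ once.

For an item $uv\in E$, this prevents $u$ and $v$ from both lying in $S$. Conversely, if $S$ is stable, each item lies in at most one open segment, and the short words supply the missing pairs. Finally, the indicator of $u\in S$ is the variable $z_j$ of the second pair of $W_u$, which is affine in $\sigma$. ∎

## 5 Comparison of recourse actions

This section shows that the three constructions account for every non-decreasing price function that permits more than disjoint swaps. We first record two upper bounds, which are proved in Appendix A. The first is due to Bold and Goerigk (2020).

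**Theorem 8.** *If $c(\ell)=\infty$ for all $\ell\ge3$, then $\mathrm{xc}(P(c,n,\Delta))\le\binom n2+n+1$. For every price function and budget, $\mathrm{xc}(P(c,n,\Delta))=2^{O(n)}$.*

Call $c$ *hard* if there is a $\gamma>0$ such that, for infinitely many $n$, some budget $\Delta$ satisfies $\mathrm{xc}(P(c,n,\Delta))\ge2^{\gamma\sqrt n}$. Let $\bar c(\ell)=c(\ell)/\ell$ be the price per job. Call a length $k\ge2$ *efficient* if $c(k)<\infty$ and $\bar c(k)\le\bar c(\ell)$ for all $2\le\ell\le k$. The next result does not assume that $c$ is monotone.

**Theorem 9.** *A price function $c$ is hard if it satisfies one of the following conditions.*

*(A) There is an $\ell\ge3$ with $c(j\ell)>j\,c(\ell)$ for all integers $j\ge2$.*

*(B) Infinitely many lengths are efficient.*

*Proof.* Under (A), the claim follows from Theorems 6 and 2(b). Assume (B).

Suppose first that $c_0=\liminf_{\ell\to\infty}c(\ell)$ is finite. Since prices are integers, there is an $L\ge2$ with $c(\ell)\ge c_0$ for all $\ell\ge L$, and $c(n)=c_0$ for infinitely many $n$. For such an $n$ and any $m\le n/L$, write $n=\ell_1+\dots+\ell_m$ with all $\ell_i\ge L$. In Corollary 4(b), an $m$-cycle then has price $c_0$, while every other permutation has price at least $2c_0$. Hence

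$$\mathrm{CYC}_m\preceq P(c,n,c_0).\tag{3}$$

Theorems 7 and 2(b) give the lower bound $2^{\Omega(n/\log n)}$.

Suppose now that $c(\ell)\to\infty$. Take an efficient length $k_0$, and let $k$ be the largest minimiser of $c$ on $\{k_0,k_0+1,\dots\}$. Then $c(\ell)>c(k)$ for all $\ell>k$. Also $\bar c(k)\le\bar c(\ell)$ for $k_0\le\ell\le k$, so $k$ is efficient.

Choose $\Delta=c(k)$ and $n=2k$. Every $k$-cycle is within the budget. Any $\pi$ within the budget has only cycles of length at most $k$, and so

$$|\pi|\,\bar c(k)\le c(\pi)\le k\,\bar c(k).$$

Thus $|\pi|\le k$, and Theorem 5 gives the lower bound $2^{\Omega(\sqrt n)}$. Since $k_0$ can be arbitrarily large, $c$ is hard. ∎

We can now prove the dichotomy.

**Theorem 10.** *Let $c$ be a non-decreasing price function.*

*(a) If $c(3)=\infty$, the incremental problem has a linear formulation of size $O(n^2)$ for all $n$ and $\Delta$.*

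*(b) If $c(3)<\infty$, there is a $\gamma>0$, depending on $c$, with the following property. For infinitely many $n$ there is a budget $\Delta$ for which every linear formulation has size at least $2^{\gamma\sqrt n}$.*

*Proof.* Part (a) follows from Theorems 1 and 8. For (b), by Theorem 1 it suffices to show that $c$ is hard. If $c$ takes the value $\infty$, the largest length of finite price is at least 3 and satisfies (A). We may therefore assume that $c$ is finite.

We claim that any finite price function, monotone or not, that satisfies neither (A) nor (B) has

$$\bar c(\ell)>\bar c(2)\qquad\text{for all }\ell\ge3.\tag{4}$$

Indeed, the length 2 is efficient and (B) fails, so there is a largest efficient length $\ell_0$. We have $\bar c(\ell)>\bar c(\ell_0)$ for all $\ell>\ell_0$, since the first exception would be efficient. If $\ell_0\ge3$, this gives (A). Hence $\ell_0=2$, which proves the claim.

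By Theorem 9, we may assume that $c$ satisfies neither condition. Then (4) shows that

$$c'(j)=c(2j)-j\,c(2),\qquad j\ge2,$$

is a finite price function. Corollary 4(b), with all $\ell_i=2$, gives

$$P(c',m,\Delta)\preceq P\big(c,\,2m,\,\Delta+m\,c(2)\big).$$

So it is enough to show that $c'$ is hard.

Suppose that $c'$ also satisfies neither condition. Applying (4) to $c'$ at the length $2j$ gives $c'(2j)>j\,c'(2)$ for all $j\ge2$. By the definition of $c'$, this says that $c(4j)>j\,c(4)$. Then $c$ satisfies (A) with $\ell=4$, contrary to our assumption. Hence $c'$ is hard by Theorem 9. ∎

For the most common recourse actions the bounds can be stated more precisely.

**Corollary 11.** *Every linear formulation of the incremental problem has at least the following size.*

| Recourse action | Price $c(\ell)$ | Budget | Lower bound |
|---|---|---|---|
| Swaps that may overlap | $\ell-1$ | some $\Delta\le n$ | $2^{\Omega(n/\log n)}$ |
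| Disjoint interchanges of at most $L$ jobs, for fixed $L\ge3$ | $1$ if $\ell\le L$, else $\infty$ | some $\Delta\le n$ | $2^{\Omega(n/\log n)}$ |
| One interchange of any length | $1$ | $\Delta=1$ | $2^{\Omega(n/\log n)}$ |
| Rearranging at most $\Delta$ jobs | $\ell$ | every $\Delta\le n$ | $2^{\Omega(\sqrt{\min\{\Delta,n-\Delta\}})}$ |

*Proof.* The first two rows follow from Theorem 6, with $\ell=3$ and $\ell=L$ respectively, together with Theorem 2(b) and Corollary 4(a). For the third row, (3) holds whenever $m\le n/2$, and we apply Theorems 7 and 2(b). The last row is Theorem 5. In each case Theorem 1 converts the bound into one on formulations. ∎

By Theorem 8, the exponents in the first three rows are optimal up to a factor $O(\log n)$.

## 6 Conclusions

We have determined which non-decreasing integer interchange prices allow the incremental flow time problem to be written as a linear program of polynomial size for all budgets. Only disjoint swaps do. Within this class of recourse actions, the approach behind the matching-based and assignment-based models of Bold and Goerigk (2020) therefore cannot be extended.

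The bounds apply to exact formulations with constraints independent of the processing times. They do not exclude compact models with integer second-stage variables, such as the general model of the same authors. Nor do they exclude efficient combinatorial algorithms.

Several questions remain. When half of the jobs may be rearranged, the least size of a formulation lies between $2^{\Omega(\sqrt n)}$ and $2^{O(n)}$, and we do not know where. Theorems 6 and 7 hold for all graphs, so any improvement of Theorem 2(b) carries over directly; the recent preprint arXiv:2612.35578, which we have not used, reports stronger bounds for stable set polytopes. It would also be useful to understand approximate formulations, and recourse actions whose price depends on the positions involved, such as adjacent swaps or the reinsertion of jobs.

## Appendix A: Omitted proofs

*Proof of Theorem 1.* Let $P'=\{(n+1)\mathbf 1-v:v\in P(c,n,\Delta)\}$. This polytope has the same extension complexity as $P(c,n,\Delta)$, and any polyhedron that maps affinely onto $P'$ gives a linear formulation.

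Conversely, take a linear formulation, and let $Q=\{(L_1(z),\dots,L_n(z)):z\in Z\}$. The polyhedra $Q+\mathbb R^n_+$ and $P'+\mathbb R^n_+$ have the same minimum for each non-negative objective. Every other objective is unbounded below on both. They are therefore equal.

All points of $P'$ have coordinate sum $n(n+1)/2$. Comparing the points of least coordinate sum in the two polyhedra gives

$$P'=\Big\{v\in Q:\sum_iv_i=\frac{n(n+1)}2\Big\}.$$

So adding one equation to $Z$ produces a polyhedron that maps onto $P'$. ∎

*Proof of Theorem 8.* For the first claim we adapt the shortcutting argument of Bold and Goerigk (2020). At most $\Delta'=\lfloor\Delta/c(2)\rfloor$ swaps are allowed. Take a variable $z_{ij}=z_{ji}\ge0$ for each unordered pair of jobs, subject to

$$\sum_{j\ne i}z_{ij}\le1\quad\text{for all }i,\qquad\sum_{i<j}z_{ij}\le\Delta'.$$

Map $z$ to the vector $v$ with $v_i=i+\sum_{j\ne i}(j-i)z_{ij}$. The integer solutions map onto the permitted repairs. It remains to show that every image $v$ lies in their convex hull.

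Choose a feasible preimage of $v$ that minimises $\sum_{i<j}z_{ij}$. Suppose that $z_{ij}>0$ and $z_{jl}>0$ for some $i<j<l$. For small $\varepsilon>0$, decrease $z_{ij}$ by $\varepsilon/(j-i)$, decrease $z_{jl}$ by $\varepsilon/(l-j)$, and increase $z_{il}$ by $\varepsilon/(l-i)$. This preserves $v$ and feasibility but lowers the sum, a contradiction.

So no job has both an earlier and a later partner, and the support of $z$ is bipartite. On a bipartite graph the constraints describe a flow with integer capacities. Hence $z$ is a convex combination of matchings with at most $\Delta'$ edges, as required.

For the second claim, build $\pi$ one cycle at a time. A state records the set of jobs used so far, the multiset of lengths of the completed cycles, and the first job, current job and length of the unfinished cycle. A transition starts, extends or closes a cycle, and fixes at most one value $\pi(i)$. Accept the final states of price at most $\Delta$.

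This is an acyclic network with $2^{O(n)}$ arcs, whose accepting paths produce exactly the permitted repairs. The vector $\pi$ is a linear function of the incidence vector of the path. The unit flow polytope of the network therefore maps onto $P(c,n,\Delta)$, and it has one inequality per arc. ∎
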